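# Combining two Gaussian dynamic models: a short proof of the Taycher–Fisher–Darrell theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tracker with two approximate dynamic models can multiply their predictions, at the risk of becoming overconfident. Taycher, Fisher and Darrell studied one filtering step from a known previous state, with Gaussian noise and an optimally chosen noise covariance in each model. They proved that if two explicit matrices are positive semidefinite, then the product gives a posterior that is strictly closer to the true one, in expected KL-divergence, than either model alone. We give a short, self-contained proof of this theorem in every dimension. The observation is applied to one model first, and the other model is multiplied in afterwards. Each of the two matrices then appears as a difference of second moments, and the conclusion follows from Gibbs' inequality. The proof requires no determinant identities, matrix derivatives or formulas for the parameters of the product.

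*Keywords:* Approximate models; Products of experts; Kalman filtering; KL-divergence

## 1. Introduction

Tracking systems often contain several imperfect descriptions of the same motion, such as a local model of image features and a global model of the object carrying them. A convenient way to use both is to multiply their predictive densities and renormalize. The product is narrower than either factor. This is useful when the models make different mistakes, and can be harmful when they make the same ones.

Taycher, Fisher and Darrell [10, Theorem 2] made this precise for one filtering step with two optimally tuned Gaussian models. They exhibited matrices $\Gamma_1$ and $\Gamma_2$ whose positive semidefiniteness guarantees that the product outperforms both factors. Their proof evaluates the cost of each model in closed form, and $\Gamma_1$ emerges after a substantial rearrangement of traces, determinants and nested inverses. The calculation does not explain what the matrix measures, or why it is symmetric.

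In this paper, we compare the costs without evaluating them. The combined posterior has three factors: two predictions and a likelihood. The original proof first multiplies the two predictions. We first multiply one prediction by the likelihood, which produces the very posterior that the product has to beat. This posterior cancels from the comparison, leaving two Gaussian densities. One is evaluated at the error $e_2$ of the second prediction. The other is evaluated at the disagreement $\delta$ between the first posterior mean and the second prediction. The hypothesis compares exactly these two vectors, because

$$\Gamma_1=E[\delta\delta^\top]-E[e_2e_2^\top].$$

We obtain the full theorem, including its strict inequalities. We also reprove the lemma that identifies the optimal noise covariances, so no result of [10] is assumed. Beyond elementary properties of Gaussian densities, we use only Gibbs' inequality [5]: $D_{\mathrm{KL}}(p\|q)\ge 0$ for probability densities $p,q$, with equality only if $p=q$ almost everywhere.

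## 2. Related work

The closest work is the original proof [10, Appendix A]. It proceeds as follows.

1. The chain rule splits each cost into two divergences, which are expanded using the Gaussian closed form.
2. Matrix differentiation gives the optimal covariances.
3. The mean, covariance and error second moment of the product prior are computed and substituted into its cost.
4. The result is rearranged so that the cost of one model splits off. This is the passage from (A.5) to (A.6) there, whose intermediate algebra is not displayed.
5. An eigendecomposition of $\Gamma_1$ turns the remainder into an average of divergences.

Our argument also ends with the positivity of a divergence, but needs none of these five calculations. The tracking framework is further developed in Taycher's thesis [9]. Our comparison is with the journal proof, which is the only one we have seen.

The product construction goes back to Hinton [7] and, for dynamic models, to Brown and Hinton [3]. Cao and Fleet [4] counter its overconfidence by attaching exponents to Gaussian experts, and Wu et al. [11] analyze the effect of counting a shared prior more than once. The idea that disagreement accounts for the gain of an ensemble appears in Krogh and Vedelsby [8] for squared error and in Heskes [6] for logarithmic opinion pools. Our first step is of the same kind. Those decompositions use weights summing to one and compare the pool with its average member, whereas here both weights equal one and the comparison is with each member.

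The other tools are also classical. Absorbing Gaussian factors one at a time, with the density of the innovation as normalizer, is standard in Kalman filtering [1]. Bar-Shalom [2] computed the covariance of the difference between two tracks that share process noise, and our second step is a calculation of that type. Exchanging two distributions with equal second moments inside an expected Gaussian log-density is the usual device for proving that Gaussians maximize entropy [5]. Our contribution is to recognize $\Gamma_1$ as a difference of second moments and to derive the theorem from this.

## 3. Analyzing the product of two models

### 3.1. Defining the models and their cost

We write $X$, $F$ and $Y$ for the previous state, the current state and the observation, all in $\mathbb R^d$. These are $F^{t-1}$, $F^t$ and $I^t$ in [10]. The Gaussian density with mean $m$ and covariance $S$ is $N(\cdot\,;m,S)$, and $I$ is the identity matrix. The true system is

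$$F=g(X)+\omega,\qquad Y=F+v, \tag{1}$$

where $X$, $\omega\sim N(0,\Sigma_0)$ and $v\sim N(0,\Sigma_v)$ are independent, and $\Sigma_0,\Sigma_v$ are positive definite.

Given $X$, the true prior for $F$ is $p(f)=N(f;g(X),\Sigma_0)$. The two approximate priors and their normalized product are

$$q_i(f)=N(f;m_i,\Sigma_i)\quad(i=1,2),\qquad q_*(f)\propto q_1(f)\,q_2(f), \tag{2}$$

where $m_i=\hat g_i(X)$ and each $\Sigma_i$ is a constant positive definite matrix. (Eqs. (13) and (14) of [10] print $g$ in place of $\hat g_i$. We follow Eqs. (8) and (9) and the appendix of that paper.) The modeling errors $\mu_i=m_i-g(X)$ have finite second moments

$$P_i=E[\mu_i\mu_i^\top],\qquad P_{12}=E[\mu_1\mu_2^\top].$$

In [10] the maps $g,\hat g_i$ are linear and the $\mu_i$ have mean zero. We do not need either assumption.

For a prior $q$, let $\bar q(f)\propto q(f)N(Y;f,\Sigma_v)$ denote the corresponding posterior, which depends on $X$ and $Y$. The cost of $q$ is

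$$C(q)=E\big[D_{\mathrm{KL}}(\bar p\,\|\,\bar q)\big]=E\log\bar p(F)-E\log\bar q(F). \tag{3}$$

The second equality holds because $\bar p$ is the conditional density of $F$ given $(X,Y)$. Both terms are finite for the priors above. Indeed, each posterior is Gaussian with constant covariance, and its mean differs from $F$ by a linear function of $(\mu_1,\mu_2,\omega,v)$; see Lemma 3(a).

### 3.2. Comparing the product with its factors

The product is compared with the best version of each individual model, which is identified by the following lemma.

**Lemma 1** (cf. [10, Lemma 1])**.** *In the setting of Section 3.1, the unique positive definite $\Sigma_i$ minimizing $C(q_i)$ is $\Sigma_i=\Sigma_0+P_i$.*

**Theorem 2** ([10, Theorem 2])**.** *In the setting of Section 3.1, let $\Sigma_i=\Sigma_0+P_i$ and $Q_i=(I+\Sigma_i\Sigma_v^{-1})^{-1}$ for $i=1,2$, and put*

$$\begin{aligned}
\Gamma_1&=Q_1P_1-\big(Q_1P_{12}+(Q_1P_{12})^\top+(Q_1\Sigma_0)^\top\big),\\
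\Gamma_2&=Q_2P_2-\big(Q_2P_{12}^\top+(Q_2P_{12}^\top)^\top+(Q_2\Sigma_0)^\top\big).
\end{aligned}$$

*If $\Gamma_i$ is positive semidefinite, then $C(q_*)<C(q_i)$. In particular, if both matrices are positive semidefinite, the product has strictly lower cost than both models.*

Both statements are proved in Appendix A.

The proof gives the hypothesis a direct meaning. Let $\hat F$ be the mean of $\bar q_1$, and let $\delta=\hat F-m_2$. We show that $\Gamma_1=E[\delta\delta^\top]-\Sigma_2$. Thus $\Gamma_1$ is always symmetric, and it is positive semidefinite exactly when

$$E\big[(u^\top(m_2-\hat F))^2\big]\ \ge\ E\big[(u^\top(m_2-F))^2\big]\qquad\text{for all }u\in\mathbb R^d.$$

In words, the second prediction lies at least as far from the first model's updated estimate as it does from the truth, in mean square along every direction. For $d=1$ the positive factor $Q_i$ can be dropped, leaving the scalar conditions $P_i\ge 2P_{12}+\Sigma_0$ of [10].

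## 4. Applications

We record two consequences of the argument. Neither is used in the proofs.

### 4.1. Recovering the exact gain

Let $\Sigma_i=\Sigma_0+P_i$, and set $\Delta=(\Sigma_1^{-1}+\Sigma_v^{-1})^{-1}+\Sigma_2$. The differences between consecutive terms of (A.5) below can be evaluated with no sign condition on $\Gamma_1$. Adding them gives

$$C(q_1)-C(q_*)=\tfrac12\operatorname{Tr}(\Delta^{-1}\Gamma_1)+D_{\mathrm{KL}}\big(N(0,\Sigma_2)\,\|\,N(0,\Delta)\big).$$

This is Eq. (A.6) of [10], so the shorter proof loses no quantitative information.

### 4.2. Adding a model to a larger product

Steps 1 and 3 of the proof of Theorem 2 do not use the optimality of $\Sigma_1$. Hence, for any positive definite $\Sigma_1$, we have $C(q_*)<C(q_1)$ provided that $\Sigma_2=\Sigma_0+P_2$ and $E[\delta\delta^\top]-\Sigma_2$ is positive semidefinite.

By Lemma 3(a), a normalized product of finitely many priors of the form $q_i$ is again of that form, with a square-integrable modeling error. It can therefore play the role of $q_1$. The same condition is thus sufficient for one more optimally tuned model to improve an existing product.

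## 5. Conclusions

Applying the observation before the second prediction reduces the Taycher–Fisher–Darrell theorem to one cancellation, one second-moment calculation and Gibbs' inequality. It also shows that the hypothesis asks the disagreement between the models to be at least as large as the error of the model being added. Like the original theorem, the result concerns a single step from a known previous state, and does not address the accumulation of error over time.

## Appendix A. Proofs of the comparison results

We begin with two standard facts about Gaussian densities.

**Lemma 3.** *Let $S$ and $V$ be positive definite.*

*(a) With $U=(S^{-1}+V^{-1})^{-1}$,*

$$N(f;a,S)\,N(f;b,V)=N(a-b;0,S+V)\;N\big(f;\,U(S^{-1}a+V^{-1}b),\,U\big).$$

*(b) If a random vector $z$ satisfies $E[zz^\top]=S$, and $V\ne S$, then*

$$E\log N(z;0,V)<E\log N(z;0,S).$$

**Proof.** (a) The exponents on the two sides have the same linear and quadratic terms in $f$, so the sides are proportional. Their integrals over $f$ agree, because the integral on the left is the density at $0$ of the difference of independent $N(a,S)$ and $N(b,V)$ vectors.

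(b) Each logarithm is a constant plus a quadratic form in $z$, so its expectation depends on $z$ only through $E[zz^\top]$. We may therefore take $z\sim N(0,S)$, and the claim is then Gibbs' inequality. □

The prediction errors $e_i=m_i-F=\mu_i-\omega$ satisfy, by the independence in (1),

$$E[e_ie_i^\top]=\Sigma_0+P_i,\qquad E[e_1e_2^\top]=\Sigma_0+P_{12},\qquad E[e_iv^\top]=0. \tag{A.1}$$

For any positive definite $\Sigma_1$, Lemma 3(a) gives $\bar q_1=N(\cdot\,;\hat F,A)$, where the covariance $A$ and the error $r=\hat F-F$ are

$$A=(\Sigma_1^{-1}+\Sigma_v^{-1})^{-1},\qquad r=A(\Sigma_1^{-1}e_1+\Sigma_v^{-1}v). \tag{A.2}$$

Exchanging the two models replaces $P_{12}$ by $P_{12}^\top$ and $\Gamma_1$ by $\Gamma_2$, so it suffices to treat $i=1$ in both proofs.

**Proof of Lemma 1.** By (3), we must maximize $E\log\bar q_1(F)=E\log N(r;0,A)$ over $\Sigma_1$. By (A.2), for each $\Sigma_1$ this quantity depends on the law of the data only through the second moments of $(e_1,v)$. These moments are unchanged if, given $X$, we draw $F$ from $N(m_1,\Sigma_0+P_1)$ and then set $Y=F+v$ with independent noise $v$ as before.

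Under this law, the choice $\Sigma_1=\Sigma_0+P_1$ makes $\bar q_1$ the exact conditional density of $F$ given $(X,Y)$. Every other choice gives a different $A$, and hence a different density. By Gibbs' inequality, applied conditionally on $(X,Y)$, it gives a strictly smaller value of $E\log\bar q_1(F)$. □

**Proof of Theorem 2.** Put $\delta=\hat F-m_2=r-e_2$.

*Step 1: cancel the first posterior.* Since $\bar q_*\propto\bar q_1q_2$, Lemma 3(a) gives

$$\bar q_*(f)=\bar q_1(f)\,\frac{N(f;m_2,\Sigma_2)}{N(\delta;0,A+\Sigma_2)}.$$

Setting $f=F$ and using (3),

$$C(q_1)-C(q_*)=E\log N(e_2;0,\Sigma_2)-E\log N(\delta;0,A+\Sigma_2). \tag{A.3}$$

*Step 2: identify $\Gamma_1$.* We have $Q_1^{-1}=I+\Sigma_1\Sigma_v^{-1}=\Sigma_1A^{-1}$, so $Q_1=A\Sigma_1^{-1}$. From (A.1), (A.2) and $\Sigma_1=\Sigma_0+P_1$,

$$E[rr^\top]=A(\Sigma_1^{-1}+\Sigma_v^{-1})A=A=Q_1(\Sigma_0+P_1),\qquad E[re_2^\top]=Q_1(\Sigma_0+P_{12}).$$

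Expanding $\delta=r-e_2$ now gives

$$E[\delta\delta^\top]-E[e_2e_2^\top]=Q_1(\Sigma_0+P_1)-Q_1(\Sigma_0+P_{12})-\big(Q_1(\Sigma_0+P_{12})\big)^\top=\Gamma_1. \tag{A.4}$$

*Step 3: compare.* Suppose this matrix is positive semidefinite, so that $E[(u^\top\delta)^2]\ge E[(u^\top e_2)^2]$ for every $u$. The function $z\mapsto\log N(z;0,A+\Sigma_2)$ is a constant minus a sum of squares of linear forms. Therefore

$$E\log N(\delta;0,A+\Sigma_2)\ \le\ E\log N(e_2;0,A+\Sigma_2)\ <\ E\log N(e_2;0,\Sigma_2). \tag{A.5}$$

The strict inequality is Lemma 3(b), which applies because $E[e_2e_2^\top]=\Sigma_2$ and $A\ne0$. By (A.3), $C(q_*)<C(q_1)$. □

## References

[1] B.D.O. Anderson, J.B. Moore, Optimal Filtering, Prentice-Hall, 1979.

[2] Y. Bar-Shalom, On the track-to-track correlation problem, IEEE Transactions on Automatic Control 26 (2) (1981) 571–572.

[3] A. Brown, G.E. Hinton, Products of hidden Markov models, in: Proc. Artificial Intelligence and Statistics, 2001, pp. 3–11.

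[4] Y. Cao, D.J. Fleet, Generalized product of experts for automatic and principled fusion of Gaussian process predictions, arXiv:1410.7827, 2014.

[5] T.M. Cover, J.A. Thomas, Elements of Information Theory, Wiley, New York, 1991.

[6] T. Heskes, Selecting weighting factors in logarithmic opinion pools, in: Advances in Neural Information Processing Systems 10 (NIPS 1997).

[7] G.E. Hinton, Products of experts, in: Ninth International Conference on Artificial Neural Networks, 1999, pp. 1–6.

[8] A. Krogh, J. Vedelsby, Neural network ensembles, cross validation, and active learning, in: Advances in Neural Information Processing Systems 7 (NIPS 1994).

[9] L. Taycher, Coping with uncertain dynamics in visual tracking: redundant state models and discrete search methods, Ph.D. thesis, Massachusetts Institute of Technology, 2006.

[10] L. Taycher, J.W. Fisher III, T. Darrell, Combining object and feature dynamics in probabilistic tracking, Computer Vision and Image Understanding 108 (2007) 243–260.

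[11] P. Wu, T. Imbiriba, V. Elvira, P. Closas, Bayesian data fusion with shared priors, arXiv:2212.07311, 2022.
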